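# WHICH EDGES DOES MINIMUM-NORM REGION-OF-INTEREST TOMOGRAPHY RECOVER FROM EXACT DATA?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Region-of-interest computed tomography (ROI CT) uses only the rays that meet a subregion $S$ of the field of view $\Omega$. Its basic reconstruction is the least-squares solution of minimum norm. We determine which singularities this solution retains, for exact continuous data in the plane, images supported in $\Omega$, and bounded convex sets $S$ and $\Omega$ with an ellipse strictly between them. Every singularity that is not tangent to an ellipse between $S$ and $\Omega$ is reproduced. Every singularity tangent to an ellipse strictly between them is erased. The remaining cases have measure zero. In particular, the solution reproduces certain edges to which no measured ray is tangent. It does so unstably: the pseudoinverse satisfies no Sobolev estimate. For concentric disks of radii $r<R$, the null space carries the asymptotic fraction $(1-r/R)^2$ of the degrees of freedom, and the solution can have streak artifacts along entire ellipses.

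2020 *Mathematics Subject Classification.* Primary: 44A12, 35A18; Secondary: 65R32, 92C55.

*Key words and phrases.* Region-of-interest tomography, pseudoinverse, null space, wave front set, streak artifacts.

**1. Introduction.** In region-of-interest computed tomography (ROI CT), an object contained in a field of view $\Omega$ is scanned only along the rays that meet a smaller region $S$. This saves dose and detector area, but the truncated projection operator $\tilde W$ generally has a null space [13]. The simplest remedy is to select the least-squares solution of minimum norm, which for exact data is $\Pi f=\tilde W^+\tilde Wf$. Goossens, Labate and Bodmann [5] use the minimum-norm solution to initialize their sparsity-based algorithm and as a benchmark for it. They regard the part of a reconstruction outside the ROI as speculative, since few rays through an exterior point are measured, and they introduce an image-space projection intended to isolate the interior. This raises a basic question: which features of $f$, inside and outside the ROI, does $\Pi f$ contain?

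Existing theory suggests an answer. An edge is called *visible* if its tangent line is measured, and Quinto [14] showed that the visible edges are the ones that can be detected stably. Filtered back-projection from incomplete data keeps these edges and loses the others. Its object-dependent artifacts are straight streaks [2, 3]. One would expect $\Pi$ to behave in the same way.

Less is known about the null space itself. Null functions and singular value decompositions for rotationally symmetric truncation were studied in [11, 12, 13], and Boman [1] related the interior problem to ellipses. Recently Hägg [7] proved that, for convex $S$ and $\Omega$, a nonzero null function with compact support in $\Omega$ exists exactly when a closed ellipse fits between the two sets. His theorem decides whether information is lost, but not which information.

We show that the expected answer is wrong and find the correct one. Assume that $S$ and $\Omega$ are bounded and convex, and that some ellipse lies strictly between them. Then $\Pi$ reproduces every edge that is tangent to no ellipse between $S$ and $\Omega$ (Theorem 3.1). It erases every edge tangent to an ellipse strictly between them (Theorem 3.2). The first class is strictly larger than the visible class. For example, if $S$ and $\Omega$ are centered disks of radii $r<R$, an edge at $x$ is reproduced whenever its distance of closest approach to the center, measured along its tangent line, is less than

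$$\frac{rR}{\sqrt{R^2+r^2-|x|^2}}.$$

This quantity grows from $r$ at the boundary of the ROI to $R$ at the boundary of the field of view. Theorem 3.1 attaches an ellipse to each singularity of each null function. It therefore contains the necessity part of Hägg's theorem, by a different proof.

We also count the degrees of freedom that are lost, prove that the pseudoinverse satisfies no Sobolev estimate, and exhibit elliptical streaks for concentric disks. All results concern exact, continuously sampled planar data.

The paper has the following plan. Sec. 2 introduces the minimum-norm solution and the relevant ellipses. Sec. 3 contains the two main theorems. Sec. 4 treats degrees of freedom and stability, and Sec. 5 treats artifacts. The longer proofs are in the Appendix.

**2. The minimum-norm solution and admissible ellipses.** Throughout, $S\subset\Omega$ are nonempty bounded open convex subsets of $\mathbb R^2$, and functions on $\Omega$ are extended by zero. With $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$, the Radon transform is

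$$Wf(\theta,\tau)=\int_{\mathbb R} f(\tau e_\theta+te_\theta^\perp)\,dt,\qquad \theta\in\mathbb R/2\pi\mathbb Z,\quad \tau\in\mathbb R .$$

As in [5], let $\mathcal P(S)$ be the set of lines that meet $S$, let $M$ be its indicator function, and put $\tilde W=MW$. Let $\mathcal N$ be the null space of $\tilde W$ in $L^2(\Omega)$. The solution of $\tilde Wg=\tilde Wf$ with least norm in $L^2(\Omega)$ is

$$\Pi f=\tilde W^+\tilde Wf,$$

where $\Pi$ is the orthogonal projection onto $\mathcal N^\perp$.

An edge is described by a position $x$ and a conormal $\xi\neq0$. We write $\mathrm{WF}$ and $\mathrm{WF}_A$ for the smooth and analytic wave front sets [9, Chapter 8], so that $\mathrm{WF}\subset\mathrm{WF}_A$. The visible set $\mathcal V$ consists of the pairs $(x,\xi)$ for which the line $x+\xi^\perp$ meets $S$. The support function of a set $K$ is $h_K(\eta)=\sup_{x\in K}x\cdot\eta$. An *ellipse* is the image of the open unit disk under an invertible affine map.

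**Definition 2.1.** An ellipse $E$ is *admissible* if $S\subset E\subset\Omega$. It is *strictly admissible* if $\overline S\subset E$ and $\overline E\subset\Omega$. We set

$$\mathcal G=\{(x,\xi):\ x\in\partial E\text{ and }\xi\ne0\text{ is conormal to }\partial E\text{ at }x,\text{ for some admissible }E\}.$$

The set $\mathcal G_0$ is defined in the same way using strictly admissible ellipses.

Clearly $\mathcal G\cap\mathcal V=\emptyset$. Several results use the condition

$$\text{a strictly admissible ellipse exists.}\tag{E}$$

It holds whenever $\overline S\subset\Omega$ and one of the two sets is a disk.

**Proposition 1.** *The set $\mathcal G$ is closed, and $\mathcal G_0$ is open, in $\mathbb R^2\times(\mathbb R^2\setminus\{0\})$. Under* (E), *$\mathcal G$ is the closure of $\mathcal G_0$, and $\mathcal G\setminus\mathcal G_0$ has measure zero.*

*Proof.* See Appendix A.1. □

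**Example 1.** Let $S$ and $\Omega$ be the centered disks of radii $r<1$ and $1$. Write $\xi=e_\theta$ and $x=\tau e_\theta+te_\theta^\perp$. We claim that $\mathcal G$ is given by

$$\tau^2t^2\le(1-\tau^2)(\tau^2-r^2),\quad\text{equivalently}\quad \tau^2(1+r^2-|x|^2)\ge r^2,\tag{1}$$

and $\mathcal G_0$ by the strict inequality.

Call a centered ellipse with semi-axes $1$ and $r$ *extremal*. Its support function satisfies $h(\theta)^2=r^2+(1-r^2)\cos^2(\theta-\theta_0)$, and its outer conormals have $\tau=h(\theta)$ and $t=h'(\theta)$. Hence equality in (1) describes exactly the conormals of extremal ellipses.

The four vertices of an extremal ellipse lie alternately inside and outside any strictly admissible ellipse. The two boundaries therefore meet in four distinct points, and by Bézout's theorem they are nowhere tangent. So equality in (1) never occurs on $\mathcal G_0$. The strictly admissible ellipses form a connected family (see Appendix A.1) that contains centered disks, for which (1) is strict. Thus (1) is strict on $\mathcal G_0$.

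Conversely, if (1) is strict, then $\tau^2t^2=(R'^2-\tau^2)(\tau^2-r'^2)$ for some $r<r'\le|\tau|\le R'<1$. Then $(x,\xi)$ is conormal to a centered ellipse with semi-axes $R'$ and $r'$, which is strictly admissible. Taking closures gives the description of $\mathcal G$.

**3. Edges recovered and erased by the minimum-norm solution.** We now state the main results.

**Theorem 3.1. Recovered edges.**
*If $u\in L^1(\Omega)$ and $Wu=0$ almost everywhere on $\mathcal P(S)$, then $\mathrm{WF}_A(u)\subset\mathcal G$. In particular,*

$$\mathrm{WF}_A(f-\Pi f)\subset\mathcal G\qquad\text{for every } f\in L^2(\Omega).$$

**Theorem 3.2. Erased edges.**
*For every $f\in L^2(\Omega)$, we have $\mathrm{WF}(\Pi f)\cap\mathcal G_0=\emptyset$.*

*Proof.* See Appendix A.3. □

The proof of Theorem 3.1 has an analytic step and a geometric step. The first is a local relative of the moment conditions [8] and of the bow-tie spectrum of a sinogram [15].

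**Proposition 2.** *Let $u\in L^1(\mathbb R^2)$ have compact support in the strip $|x_2|<1$. Suppose that, for some $w,\delta>0$, its integral over the line $x_1=\tau+sx_2$ vanishes for almost all $|\tau|<w$ and $|s|<\delta$. Then every $(x,\xi)\in\mathrm{WF}_A(u)$ with $|x_1|<w$ satisfies*

$$(w^2-x_1^2)\,\xi_1^2\le(1-x_2^2)\,\xi_2^2.\tag{2}$$

*Proof.* For $\chi\in C_c^\infty(-w,w)$, the smooth function $s\mapsto\int u(x)\chi(x_1-sx_2)\,dx$ vanishes for $|s|<\delta$. Differentiating $k$ times at $s=0$ gives

$$\int u(x)\,x_2^k\,\chi^{(k)}(x_1)\,dx=0 .$$

So on $(-w,w)$ the function $\int u(x_1,x_2)x_2^k\,dx_2$ is a polynomial of degree less than $k$, and it is zero for $k=0$. The same holds when $x_2^k$ is replaced by the Chebyshev polynomial $T_k(x_2)$.

The function $U(a,b)=u(w\cos a,\cos b)\sin a\,|\sin b|$ is integrable on the torus, and

$$\int_0^{2\pi}U(a,b)e^{-ikb}\,db=2\sin a\int u(w\cos a,x_2)\,T_{|k|}(x_2)\,dx_2 .$$

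The right side is a trigonometric polynomial in $a$ of degree at most $|k|$. Hence the Fourier transform of the periodic function $U$ is supported in the cone $\Gamma=\{(j,k):|j|\le|k|\}$.

A tempered distribution whose Fourier transform is supported in a closed cone has its analytic wave front directions in that cone [9, Lemma 8.4.17]. On $(0,\pi)^2$, the change of variables and the factor $\sin a\sin b$ are analytic and invertible. The covector $\xi$ becomes $-(w\xi_1\sin a,\ \xi_2\sin b)$, and this lies in $\Gamma$ exactly when (2) holds. □

The second step is an alternation argument of Chebyshev type.

**Proposition 3.** *Let $x^0\in\overline\Omega$ and $(x^0,\xi^0)\notin\mathcal G\cup\mathcal V$. There is a projective change of coordinates, regular on $\overline\Omega$, after which:*

1. *$\overline\Omega$ lies in the strip $|x_2|<1$;*
2. *$S$ contains points with $x_1>1$ and points with $x_1<-1$;*
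3. *$x^0$ lies in the open square $(-1,1)^2$, and $(x^0,\xi^0)$ is conormal to an ellipse tangent to all four sides of this square.*

*Proof.* See Appendix A.2. □

*Proof of Theorem 3.1.* Let $(x^0,\xi^0)\notin\mathcal G$. We may assume that $x^0\in\overline\Omega$, since $u$ vanishes elsewhere.

Suppose first that $(x^0,\xi^0)\in\mathcal V$. Choose affine coordinates in which $x^0=0$, $\xi^0=(1,0)$ and $\overline\Omega\subset\{|x_2|<1\}$. Proposition 2 applies for small $w$ and $\delta$, and (2) fails at $(x^0,\xi^0)$.

Otherwise we use Proposition 3 and the classical projective invariance of the Radon transform [4]. Up to affine maps, the change of coordinates is

$$\Psi(x)=\frac{x}{1-c\cdot x},\qquad\text{where } c\cdot x<1\text{ on }\overline\Omega.\tag{3}$$

Along a line, the derivative of $\Psi$ is a fixed vector times $(1-c\cdot x)^{-2}$. Hence the function $u'$ defined by $u'(\Psi(x))=(1-c\cdot x)^2u(x)$ has zero integral over almost every line meeting $\Psi(S)$. The analytic wave front sets of $u$ and $u'$ correspond under $\Psi$. We may therefore assume properties 1–3.

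By properties 1 and 2, Proposition 2 applies with some $w>1$. The boundary of an ellipse inscribed in the square has the form $(\cos s,\cos(s-\gamma))$ with $0<\gamma<\pi$. Its conormals satisfy

$$(1-x_1^2)\,\xi_1^2=(1-x_2^2)\,\xi_2^2 .$$

Since $x^0$ is in the open square, $\xi^0_1\neq0$. As $w>1$, inequality (2) fails at $(x^0,\xi^0)$. In both cases $(x^0,\xi^0)\notin\mathrm{WF}_A(u)$. □

**Remark 1.** Under (E), the set $\mathcal G$ in Theorem 3.1 cannot be reduced. A Baire-generic $f\in L^2(\Omega)$ is singular at every $(x,\xi)$ with $x\in\Omega$. By the two theorems and Proposition 1, the null function $f-\Pi f$ then has wave front set exactly $\mathcal G$. Moreover, $f$ and $\Pi f$ have the same data, so no method can certify an edge in $\mathcal G_0$ without further prior information.

**Remark 2.** If no admissible ellipse exists, Theorem 3.1 says that every null function is analytic on $\mathbb R^2$, and hence zero. This is the necessity statement of [7], which was proved there through a pencil of self-adjoint operators.

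**4. Degrees of freedom and stability of the pseudoinverse.** Fix $\phi\in C_c^\infty(\mathbb R^2)$ with $\|\phi\|_2=1$, and consider the normalized wave packets

$$\psi^\lambda_{x,\xi}(z)=\lambda^{1/2}\phi\big(\lambda^{1/2}(z-x)\big)e^{i\lambda\xi\cdot z}.$$

For $x\in\Omega$ and large $\lambda$, they are supported in $\Omega$.

**Proposition 4.** *Let $x\in\Omega$ and $\xi\ne0$. For every $N$, as $\lambda\to\infty$,*

$$\|(I-\Pi)\psi^\lambda_{x,\xi}\|_2=O(\lambda^{-N})\ \text{ if }(x,\xi)\notin\mathcal G,\qquad \|\Pi\psi^\lambda_{x,\xi}\|_2=O(\lambda^{-N})\ \text{ if }(x,\xi)\in\mathcal G_0 .$$

*Proof.* If $(x,\xi)\notin\mathrm{WF}(g)$, localization and Parseval's identity show that $\lambda^N\langle g,\psi^\lambda_{x,\xi}\rangle$ is bounded. By Theorem 3.1, this holds for all $g\in\mathcal N$ in the first case. By Theorem 3.2, it holds for all $g\in\mathcal N^\perp$ in the second. Now apply the uniform boundedness principle on these two Hilbert spaces. □

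Let $B_\lambda$ be the compression to $L^2(\Omega)$ of the Fourier multiplier $1_{|\xi|\le\lambda}$. Its trace, $|\Omega|\lambda^2/4\pi$, is the usual count of degrees of freedom at bandwidth $\lambda$. Since $B_\lambda$ is the covariance of band-limited white noise on $\Omega$, the ratio below is also the fraction of the expected energy of such an image that $\Pi$ discards.

**Theorem 4.1. Size of the null space.**
*Under* (E),

$$\lim_{\lambda\to\infty}\frac{\operatorname{tr}\big((I-\Pi)B_\lambda\big)}{\operatorname{tr}B_\lambda}=\frac{|\mathcal G\cap\{|\xi|\le1\}|}{\pi|\Omega|}.$$

*For concentric disks of radii $r<R$, the limit is $(1-r/R)^2$.*

*Proof.* See Appendix A.4. □

**Example 2.** For concentric disks with $R=1$, the retained fraction is $2r-r^2$. The visible set occupies only the fraction $\frac2\pi\big(\arcsin r+r\sqrt{1-r^2}\big)$ of phase space. At $r=1/2$ these fractions are $75\%$ and about $61\%$. As $r\to0$, their ratio tends to $\pi/2$.

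Invisible singularities are a known source of instability in the recovery of $f$ [10]. The next theorem shows that the instability remains when one asks only for $\Pi f$.

**Theorem 4.2. Instability modulo the null space.**
*Suppose that $\overline S\subset\Omega$. On every chord of $\Omega$ that misses $\overline S$, the conormals sufficiently near either endpoint lie outside $\mathcal G$. Moreover, there are no constants $N$ and $C$ such that*

$$\|\Pi f\|_{H^{-N}(\mathbb R^2)}\le C\,\|\tilde Wf\|_{H^N(\mathcal P(S))}\qquad\text{for all } f\in C_c^\infty(\Omega).$$

*Proof.* Let $z$ be an endpoint of the chord and $\xi$ its conormal. If the boundary of an admissible ellipse passes through $z$, its tangent at $z$ is a supporting line of $\Omega$. The line of the chord is not a supporting line, so $(z,\xi)\notin\mathcal G$. The first claim follows because $\mathcal G$ is closed.

Take $x\in\Omega$ on such a chord with $(x,\xi)\notin\mathcal G$, and let $f=\psi^\lambda_{x,\xi}$. For large $\lambda$, the unit direction $e$ of any line meeting both $S$ and $\operatorname{supp}f$ satisfies $|e\cdot\xi|\ge c>0$. Integration by parts along these lines shows that $\|\tilde Wf\|_{H^N(\mathcal P(S))}$ decays faster than every power of $\lambda$. On the other hand, $\|f\|_{H^{-N}}\ge c'\lambda^{-N}$, and by Proposition 4 the same order of lower bound holds for $\Pi f$. □

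**Remark 3.** Theorem 3.5 of [5] uses orthogonal projections $M_f$ and $M_y$ with $WM_f=M_yW$ and $MM_y=M$. These relations imply $\tilde WM_f=\tilde W$, so the range of $M_f$ contains the range of $\Pi$. In the continuous model on $L^2(\Omega)$, every such $M_f$ therefore retains, up to negligible errors, the wave packets in the proof above. These lie outside the ROI and produce negligible data.

**5. Elliptical streak artifacts.** By Theorems 3.1 and 3.2, any singularity of $\Pi f$ that is absent from $f$ lies in $\mathcal G\setminus\mathcal G_0$. For concentric disks, this set consists of the conormals of the extremal ellipses. Such artifacts do occur.

**Theorem 5.1. Streaks along ellipses.**
*Let $S$ and $\Omega$ be the centered disks of radii $r<1$ and $1$. Let $E$ be an extremal ellipse, and let $x^0\in\partial E$ not be a vertex. Let $D$ be a disk with $x^0\in\partial D$ that has the same outer normal as $E$ at $x^0$ and a different curvature. Let $a$ be a real smooth function, supported sufficiently close to $x^0$, with $a(x^0)\neq0$. Put*

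$$f_0=a1_D,\qquad f(x)=f_0(x)-f_0(-x).$$

*Then $\mathrm{WF}(\Pi f)$ contains every conormal of $\partial E$.*

*Proof.* See Appendix A.5. □

Thus two arbitrarily short edges produce a singularity along a whole ellipse that touches the boundaries of both the ROI and the field of view.

**6. Conclusion.** For exact planar data and convex sets satisfying (E), the minimum-norm ROI reconstruction keeps or erases an edge according to whether it is tangent to an ellipse between the ROI and the field of view, apart from a set of measure zero. The reconstruction contains more of the exterior than the visible edges, but the additional part is unstable in every Sobolev norm. On the exceptional set we have analyzed only the example of Sec. 5. We make no claim about how much of this behavior survives noise, discretization or early stopping.

## Appendix.

**A.1. Proof of Proposition 1.** Admissible ellipses contain a fixed disk and lie in a bounded set, so they form a compact family. Hence $\mathcal G$ is closed. Small rigid motions preserve strict admissibility, so $\mathcal G_0$ is open.

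Write an ellipse as $\{q>0\}$, where $q$ is a quadratic polynomial with negative definite Hessian. Admissibility means that $q\ge0$ on $\overline S$ and $q\le0$ outside $\Omega$. Strict admissibility means that both inequalities are strict. Both classes of polynomials are convex cones. If $q$ is admissible and $q_0$ is strictly admissible, then $q+\epsilon q_0$ is strictly admissible for all $\epsilon>0$. Under (E), letting $\epsilon\to0$ shows that $\mathcal G$ is the closure of $\mathcal G_0$.

For fixed $x$, let $C_x$ be the convex cone of gradients $\nabla q(x)$ of admissible polynomials with $q(x)=0$. Define $C_x^0$ likewise with strictly admissible polynomials. The fibers of $\mathcal G$ and $\mathcal G_0$ over $x$ are $C_x\cup(-C_x)$ and $C_x^0\cup(-C^0_x)$. If $C_x^0\neq\emptyset$, the same perturbation gives $C_x^0\subset C_x\subset\overline{C_x^0}$, so the fibers differ by a null set.

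Now consider a ray from a fixed point of $S$. The boundaries of strictly admissible ellipses cut it in an interval of points, and those of admissible ellipses cut it within the closure of that interval. So each ray contains at most two points with $C_x\ne\emptyset=C_x^0$. Fubini's theorem completes the proof. □

**A.2. Proof of Proposition 3.** Choose affine coordinates in which $x^0=0$, the line $x^0+(\xi^0)^\perp$ is $\{x_2=0\}$, and $S\subset\{x_2>0\}$. In the dual plane consider the disjoint sets

$$A=\{\eta:h_\Omega(\eta)<1\},\qquad B=\{\eta:h_S(\eta)>1\}.$$

The set $A$ is a convex neighborhood of $0$. Since $h_S$ is nondecreasing in $\eta_2$, a point of $B$ stays in $B$ when it is moved upward. On any vertical line, $A$ therefore lies strictly below $B$.

*Step 1: ellipses and parabolas.* For $p(s)=p_0+p_1s-p_2s^2$, let $K_p=\{\eta_2\le p(\eta_1)\}$. Suppose that $p_0,p_2>0$. Maximizing $x_1s+x_2p(s)$ over $s$ shows that the polar set of $K_p$ is the closure of

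$$E_p=\{x:(x_1+p_1x_2)^2<4p_2x_2(1-p_0x_2)\}.$$

This ellipse is tangent to $\{x_2=0\}$ at $0$. By the bipolar theorem, $K_p=\{h_{E_p}\le1\}$. Thus the line $\eta\cdot x=1$ is tangent to $E_p$ for every $\eta$ on the graph of $p$.

We claim that no polynomial $p$ of degree at most two satisfies

$$p(\eta_1)\ge\eta_2\ \text{ for all }\eta\in A,\qquad p(\eta_1)\le\eta_2\ \text{ for all }\eta\in B.\tag{4}$$

Indeed, (4) implies $\{h_\Omega\le1\}\subset K_p\subset\{h_S\le1\}$. The first inclusion gives $p_0>0$. The second says that $x_1s+x_2p(s)\le1$ for all $s$ and all $x$ in the open set $S$, which forces $p_2>0$. Taking polars and using $0\in\overline\Omega$, we get $S\subset E_p\subset\Omega$. This contradicts $(x^0,\xi^0)\notin\mathcal G$.

*Step 2: alternation.* The constraints (4) are closed half-spaces in the three-dimensional space of polynomials. Finitely many of them already confine $p$ to a bounded set, since every vertical line near $0$ meets both $A$ and $B$. By compactness and Helly's theorem, some set of at most four constraints is infeasible. Constraints with the same abscissa are compatible, and values at three abscissas can be interpolated. So the infeasible set comes from four points $(s_i,y_i)$ with $s_1<s_2<s_3<s_4$.

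The vectors $v=(p(s_i))_{i=1}^4$ fill a hyperplane $\sum\lambda_iv_i=0$. Here the $\lambda_i$ are the weights of a third divided difference, so they are nonzero and alternate in sign. Put $\sigma_i=1$ for points of $A$ and $\sigma_i=-1$ for points of $B$. The orthant $\{\sigma_i(v_i-y_i)\ge0\text{ for all }i\}$ misses the hyperplane. After changing the sign of $\lambda$ if necessary, this means that $\sigma_i\lambda_i>0$ for all $i$ and $\sum\lambda_iy_i>0$.

Thus the four points belong alternately to $A$ and $B$. Raising the two points of $B$ by a suitable positive amount makes $\sum\lambda_iy_i$ vanish. We obtain a polynomial $p$ whose graph, traversed in one of its two directions, passes through points

$$a\in A,\quad b\in B,\quad a'\in A,\quad b'\in B$$

in this order. Since $b$ lies above the segment $aa'\subset A$, the polynomial $p$ is strictly concave. The segments $aa'$ and $bb'$ therefore cross at an interior point $c$ of both. This point belongs to $A$ and lies strictly below the graph.

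*Step 3: normalization.* Since $c\in A$, the map $\Psi$ in (3) is regular on $\overline\Omega$. It satisfies $\Psi(0)=0$, $d\Psi(0)=I$, and

$$1-(\eta-c)\cdot\Psi(x)=\frac{1-\eta\cdot x}{1-c\cdot x}.$$

So $\Psi$ fixes $(x^0,\xi^0)$ and translates $A$ and $B$ by $-c$. Translating the graph of $p$ with them, we may assume $c=0$.

Now $p_0,p_2>0$. The vectors $a$ and $b$ are linearly independent, and $a'$ and $b'$ are negative multiples of $a$ and $b$, respectively. The four lines $\eta\cdot x=1$, for $\eta\in\{a,a',b,b'\}$, bound a parallelogram that contains $0$ in its interior and is circumscribed about $E_p$. The set $\overline\Omega$ lies strictly between the lines of $a$ and $a'$. The set $S$ has points beyond each of the lines of $b$ and $b'$. An affine map onto the square, taking the first pair of lines to the horizontal sides, gives properties 1–3. □

**A.3. Proof of Theorem 3.2.** We use the classical fact, exploited for the interior problem in [1], that $(\rho^2-|x|^2)_+^{-1/2}$ has integral $\pi$ over every line meeting the disk $|x|<\rho$. The last step is a direct version of microlocal regularity for Radon transforms [6].

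Let $g=\Pi f$, and let $E$ be strictly admissible. Affine maps preserve null functions and orthogonality, so we may take $E$ to be the unit disk. We must show that $(x^0,\pm x^0)\notin\mathrm{WF}(g)$ when $|x^0|=1$.

*Step 1: orthogonality.* For $c\in\mathbb R^2$ and $t\in\mathbb R$, put

$$k_{c,t}(x)=(t+2c\cdot x-|x|^2)_+^{-1/2},\qquad H(c,t)=\int g(x)k_{c,t}(x)\,dx .$$

By Fubini's theorem, $H(c,\cdot)$ is locally integrable, with bounds uniform for bounded $c$. Choose $\delta>0$ so that the disk $\{k_{c,t}>0\}$ is admissible for all $(c,t)$ in $O=\{|c|<\delta,\ |t-1|<2\delta\}$.

If $\chi\in C_c^\infty(O)$ is real and has integral zero, then $\int\chi(c,t)k_{c,t}\,dc\,dt$ is a bounded function in $\mathcal N$. Since $g\perp\mathcal N$, it follows that $H$ is almost everywhere constant on $O$.

*Step 2: Abel inversion.* Let $\mu_c$ be the image of the measure $g\,dx$ under $x\mapsto|x|^2-2c\cdot x$. Then

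$$H(c,\cdot)=t_+^{-1/2}*\mu_c,\qquad \pi\mu_c=\partial_t\big(t_+^{-1/2}*H(c,\cdot)\big).$$

For $|t-1|<\delta$, split the last convolution at $1-2\delta$. On one part the kernel is smooth, and on the other $H$ is constant. Hence $\mu_c$ is smooth on $|t-1|<\delta$, with bounds on each derivative that are uniform over almost all $|c|<\delta$.

*Step 3: lifting.* Consider the measure $G=g(x)\,\delta_0(x_3-|x|^2)$ on $\mathbb R^3$. Its Fourier transform satisfies $\widehat G(-2\lambda c,\lambda)=\widehat{\mu_c}(\lambda)$.

Take $\chi_1\in C_c^\infty(\{|c|<\delta/4\})$ with $\chi_1(0)=1$. Define a multiplier of degree zero by $m(-2\lambda c,\lambda)=\chi_1(c)$, extended by zero. Fourier inversion in the variables $(c,\lambda)$ gives, in the sense of distributions,

$$m(D)G(x,x_3)=-\frac1{\pi^2}\int\chi_1(c)\,\mu_c''(x_3-2c\cdot x)\,dc .$$

By Step 2, this is smooth near $(x^0,1)$. Since $m(D)$ is elliptic in the directions $\pm dx_3$, these covectors at $(x^0,1)$ are not in $\mathrm{WF}(G)$.

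In the coordinates $x$ and $v=x_3-|x|^2$, we have $G=g\otimes\delta_0$, and $dx_3=2x^0\cdot dx+dv$ at this point. The localized Fourier transforms of $g\otimes\delta_0$ are those of $g$ and do not depend on the variable dual to $v$. Therefore $(x^0,\pm x^0)\notin\mathrm{WF}(g)$. □

**A.4. Proof of Theorem 4.1.** Let $Q$ be the orthogonal projection of $L^2(\mathbb R^2)$ onto $\mathcal N$. By Parseval's identity, the operator

$$\Big(\frac\lambda{2\pi}\Big)^2\int_{\mathbb R^2}\int_{|\xi|\le1}\langle\,\cdot\,,\psi^\lambda_{x,\xi}\rangle\,\psi^\lambda_{x,\xi}\,d\xi\,dx$$

is a Fourier multiplier. Its symbol $m_\lambda$ is the convolution of $1_{|\xi|\le\lambda}$ with the probability density $(2\pi)^{-2}\lambda^{-1}|\widehat\phi(\xi/\sqrt\lambda)|^2$. Hence $\|m_\lambda-1_{|\xi|\le\lambda}\|_1=O(\lambda^{3/2})$.

For any integrable $m$, the operator $1_\Omega m(D)1_\Omega$ is an integral of rank-one operators and has trace norm at most $(2\pi)^{-2}|\Omega|\,\|m\|_1$. Consequently,

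$$\operatorname{tr}\big((I-\Pi)B_\lambda\big)=\Big(\frac\lambda{2\pi}\Big)^2\int_{\mathbb R^2}\int_{|\xi|\le1}\|Q\psi^\lambda_{x,\xi}\|_2^2\,d\xi\,dx+O(\lambda^{3/2}).$$

For $\lambda\ge1$, the integrand is at most $1$ and vanishes for $x$ outside a fixed bounded set. By Propositions 1 and 4, it tends to $1_{\mathcal G}$ almost everywhere. Dominated convergence gives the first claim.

For concentric disks, scale to $R=1$. By (1), the limit equals

$$\frac4\pi\int_r^1\frac{\sqrt{(1-\tau^2)(\tau^2-r^2)}}{\tau}\,d\tau=\frac2\pi\int_{r^2}^1\frac{\sqrt{(1-s)(s-r^2)}}{s}\,ds=(1-r)^2.\qquad\square$$

**A.5. Proof of Theorem 5.1.** Put

$$\varrho(\varphi)=\Big(\frac{1+r^2}2+\frac{1-r^2}2\cos\varphi\Big)^{1/2}.$$

After a rotation and a reflection, the support function of $E$ is $h(\theta)=\varrho(2\theta)$, and the outer normal at $x^0$ is $e_{\theta_*}$ with $0<\theta_*<\pi/2$. The null function $u=f-\Pi f$ is real and odd, because $\Pi$ commutes with conjugation and with $x\mapsto-x$.

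For odd $g\in L^2(\Omega)$, the sinogram $Wg$ is odd in $\tau$ and has only odd harmonics in $\theta$. For odd $m$ and $k\ge1$, define

$$c_{mk}(g)=\int_0^{2\pi}\!\!\int_0^\pi Wg(\theta,\varrho(\varphi))\,e^{-im\theta}\sin k\varphi\,d\varphi\,d\theta .$$

These integrals converge absolutely, since $Wg\in L^2_\theta H^{1/2}_\tau\subset L^2_\theta L^4_\tau$ and $d\varphi/d\tau\in L^{4/3}(r,1)$.

*Step 1: the projection is a sharp frequency cutoff.* We show that, uniformly in $k$,

$$c_{mk}(u)=\begin{cases}0,&|m|>2k,\\ c_{mk}(f)+O(|m|^{-3}),&|m|<2k.\end{cases}\tag{5}$$

Under $\tau=\varrho(\varphi)$ we have $\sin k\varphi\,d\varphi=P_k(\tau)\,d\tau$, where $P_k$ is an odd polynomial of degree $2k-1$. The sinogram $Wu$ is odd and is supported in $r\le|\tau|\le1$. Also, $\int Wu(\theta,\tau)P_k(\tau)\,d\tau=\int u(x)P_k(x\cdot e_\theta)\,dx$ is a trigonometric polynomial of degree at most $2k-1$. This proves the first case.

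Let $s_k$ be the odd function equal to $\sin k\varphi$ at $\tau=\varrho(\varphi)$, for $0<\varphi<\pi$, and to zero when $|\tau|\notin(r,1)$. It is orthogonal to $P_1,\dots,P_{k-1}$ and to all even polynomials. Hence it is orthogonal to all polynomials of degree less than $2k-1$.

We now use the range theorem [8]. Let $p$ be smooth and supported in $|\tau|\le\rho$, with $p(\theta+\pi,-\tau)=p(\theta,\tau)$. If each moment $\int p\,\tau^j\,d\tau$ is a trigonometric polynomial of degree at most $j$, then $p$ is the Radon transform of a smooth function supported in $|x|\le\rho$.

For odd $|m|<2k$, this applies to even mollifications in $\tau$ of $e^{im\theta}s_k(\tau)$. Since $s_k\in H^{1/2}(\mathbb R)$, the Plancherel formula

$$\langle g_1,g_2\rangle=\frac1{4\pi}\int_0^{2\pi}\langle Wg_1(\theta,\cdot),|D_\tau|Wg_2(\theta,\cdot)\rangle\,d\theta$$

allows passage to the limit. We obtain $u_{mk}\in\mathcal N$ with $Wu_{mk}=e^{im\theta}s_k$.

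For $z$ in the upper half-plane, let $\zeta(z)$ be the solution of

$$z^2=\frac{1+r^2}2+\frac{1-r^2}4\Big(\zeta+\frac1\zeta\Big),\qquad|\zeta|<1 .$$

Then $\zeta^k$ is holomorphic and bounded, is $O(|z|^{-2})$ at infinity, and has imaginary part $-s_k$ on the real axis. Thus $\operatorname{Re}\zeta^k$ is the Hilbert transform of $s_k$, and $|D_\tau|s_k=\partial_\tau\operatorname{Re}\zeta^k$. For odd $g\in L^2(\Omega)$ this gives

$$\frac{2\pi}{k}\langle g,u_{mk}\rangle=c_{mk}(g)+\int_0^{2\pi}\!\!\int_0^rWg(\theta,\tau)\,e^{-im\theta}\zeta(\tau)^{k-1}\zeta'(\tau)\,d\tau\,d\theta .$$

For $g=u$ the last term vanishes. For $g=f$ it is $O(|m|^{-3})$, because $Wf$ is smooth for $|\tau|\le r$, $|\zeta|\le1$, and $\zeta'$ is integrable on $(0,r)$. Since $\langle u,u_{mk}\rangle=\langle f,u_{mk}\rangle$, the second case of (5) follows.

*Step 2: coefficients near the cutoff.* Let $h_D(\theta)$ be the support function of $D$ in the direction $e_\theta$. Integration of $a$ over the chords of $D$ shows that, for $\tau\ge0$,

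$$Wf_0(\theta,\tau)=\beta(\theta,\tau)\,(h_D(\theta)-\tau)_+^{1/2}+\text{a smooth function}.$$

Here $\beta$ is smooth, is supported near $(\theta_*,h(\theta_*))$, and is nonzero at that point.

Define $\Phi(\theta)\in(0,\pi)$ near $\theta_*$ by $\varrho(\Phi(\theta))=h_D(\theta)$. The tangency and curvature assumptions say that $\Phi(\theta)-2\theta$ vanishes to exactly second order at $\theta_*$. We take the support of $a$ so small that $\Phi''\ne0$ and $\Phi'>0$ on the $\theta$-support of $\beta$.

Write $m=n-2k$, with $n$ odd. Then $c_{mk}(f)$ is twice the corresponding integral of $Wf_0$. The smooth part contributes $O(|m|^{-3})$, which is $O(|n|^3k^{-3})$ because $k\le|m||n|$. In the singular part, integration in $\varphi$ gives

$$k^{-3/2}\int e^{-in\theta}\Big(A_k^-(\theta)e^{-ik(\Phi(\theta)-2\theta)}+A_k^+(\theta)e^{ik(\Phi(\theta)+2\theta)}\Big)d\theta .$$

The amplitudes $A_k^\pm$ are supported near $\theta_*$ and converge in $C^1$ to smooth limits that are nonzero at $\theta_*$. The second phase has no critical point. The first has one nondegenerate critical point, with critical value zero. Stationary phase and van der Corput's lemma give a constant $\kappa\ne0$ such that, for odd $n$,

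$$\lim_{k\to\infty}k^2c_{n-2k,k}(f)=\kappa e^{-in\theta_*},\qquad k^2|c_{n-2k,k}(f)|\le C|n|^3 .\tag{6}$$

*Step 3: spreading along the ellipse.* Let $U(\theta,\varphi)$ be the odd $2\pi$-periodic extension in $\varphi$ of $Wu(\theta,\varrho(\varphi))$ from $0<\varphi<\pi$. Use $\theta$ and $v=\varphi-2\theta$ as coordinates on the torus.

Fix $\theta_1$ with $\sin2\theta_1\ne0$ and $\sin(\theta_1-\theta_*)\neq0$. Let $b(\theta)=\sum b_ne^{-in\theta}$ be a nonzero, nonnegative smooth function with small support near $\theta_1$, and put

$$J_k=\iint U\,b(\theta)\,e^{-ikv}\,d\theta\,dv,\qquad k\in\mathbb Z .$$

For $k\ge1$, the first case of (5) gives $J_k=-2i\sum b_n\,c_{n-2k,k}(u)$, summed over odd $n$ with $0<n<4k$. By (5), (6) and dominated convergence,

$$\lim_{k\to\infty}k^2J_k=-2i\kappa\sum_{n>0,\ n\text{ odd}}b_ne^{-in\theta_*}=\frac{\kappa}{2\pi}\int\frac{b(\theta)}{\sin(\theta-\theta_*)}\,d\theta\neq0 .$$

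Inserting a smooth cutoff $\chi(v)$ with $\chi(0)=1$ convolves the bounded sequence $J_k$ with a rapidly decreasing sequence of sum $1$. This does not change the limit. The supports of $b$ and $\chi$ can be arbitrarily small, so $U$ is singular at $(\theta,v)=(\theta_1,0)$ in the codirection $dv$.

Near this point, $\varrho$ is a local diffeomorphism, and the curve $v=0$ corresponds to $\tau=h(\theta)$. Hence $Wu$ is singular at $(\theta_1,h(\theta_1))$ in a codirection $\pm(d\tau-h'(\theta_1)\,d\theta)$. By the correspondence of wave front sets under $W$ [14], and because $u$ is real,

$$\big(h(\theta_1)e_{\theta_1}+h'(\theta_1)e_{\theta_1}^\perp,\ \pm e_{\theta_1}\big)\in\mathrm{WF}(u).$$

These are the conormals of $\partial E$ at a point other than $\pm x^0$. When the support of $a$ is small, $f$ is smooth near every such point, so both conormals belong to $\mathrm{WF}(\Pi f)$. Only finitely many values of $\theta_1$ were excluded, and wave front sets are closed. □
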